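# Output-Sensitive Algorithms for Sparse Octagons over Mixed Integer and Real Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jourdan's sparse algorithms for octagons require the variables to be all real or all integer, and they may store quadratically many redundant bounds. We remove both limitations. For non-strict octagonal constraints over any mixture of $n$ integer and real variables, we give a representation that stores a relation only when the best interval bounds do not imply it. Let $N$ be $n$ plus the number of pairs of signed variables having such a relation in the operands and in the result. Assuming a constraint is exact, detects emptiness, and takes $O(N\log n)$ arithmetic operations, with rounding counted as one operation. Exact comparison, best join and best forgetting take $O((d+1)N\log n)$ operations, where $d$ is the largest number of signed integer variables so related to a real one. When all variables have the same type, $d=0$ and the results are the sparsest matrices whose strengthening is the best abstraction.

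## 1 Introduction

The Octagon abstract domain [11] describes program states by inequalities $\pm x\pm y\le c$, stored in a difference bound matrix. Its operations are most precise when every entry is the best possible bound. Such matrices can be computed in cubic time over the reals and over the integers [2, 15], and updated in quadratic time [4]. They are, however, dense as soon as the variables are bounded.

Several works address this cost. Singh et al. [16] split a matrix into independent components. Gange et al. [5, 6] separate interval bounds from relations in their split normal form. Schutt and Stuckey [14] decide integer satisfiability and implication incrementally on the constraint graph. Our starting point is the work of Jourdan [8], who proves that comparison, forgetting, join and assuming lose no precision on *weakly closed* matrices, in which sums of interval bounds may remain implicit.

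Jourdan leaves open how to treat *mixed* environments, with both integer and real variables, for which he reports no efficient closure algorithm, sparse or dense [8, §3.5]. He also proposes making the result of each operation as sparse as possible [8, §4].

Some mixed problems are known to be tractable. Leiserson and Saxe [9] decide the feasibility of mixed difference constraints. Pitchanathan et al. [13] study the related problem of difference constraints with congruences. Zambelli [17] optimizes a linear form in strongly polynomial time over mixed systems with two variables per inequality and a totally unimodular matrix, which octagons need not have. The emptiness of a mixed octagon can also be decided from scratch, by eliminating the real variables and rounding. An abstract domain needs more: it must give access to all best bounds, and update them at a cost that follows the sparsity of the data.

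In this paper we answer both of Jourdan's questions. We keep exact the interval bounds and the entries that involve an integer variable, and we require only the triangle inequality among real variables. The interaction of any two variables is then described exactly by one periodic staircase function, read from two rows of the matrix. This lets us compute a best bound on demand, and list the entries that an operation must store without examining all pairs. In particular, assuming a constraint in the mixed setting takes time nearly linear in the sizes of the input and the output, and never more than $O(n^2\log n)$.

The invariant and its properties are presented in §2, and the operations in §3. We discuss remaining questions in §4.

## 2 Definitions

We consider $n\ge2$ variables. The set $V$ of *signed variables* contains each of them and its opposite, and $\bar u$ denotes the opposite of $u$. We fix a set $I\subseteq V$ of *integer* signed variables, closed under opposites. The others are *real*. An *environment* is a map $\rho:V\to\mathbb R$ with $\rho(\bar u)=-\rho(u)$ for all $u$, and $\rho(z)\in\mathbb Z$ for $z\in I$.

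We index difference bound matrices (DBMs) by sums: our $B(u,v)$ is the entry $B_{u\bar v}$ of [8]. A DBM is thus a symmetric matrix over $\mathbb R\cup\{+\infty\}$, with concretization
$$\gamma(B)=\{\rho\mid \forall u,v\in V,\ \rho(u)+\rho(v)\le B(u,v)\}.$$
These sets are the *octagons*. The best abstraction of a non-empty set $S$ of environments is given by
$$\alpha_S(u,v)=\sup_{\rho\in S}\big(\rho(u)+\rho(v)\big),\qquad \alpha_S(u)=\sup_{\rho\in S}\rho(u).$$

Running times count addition, subtraction, halving, comparison and rounding as single steps. We set $\lfloor\pm\infty\rfloor=\pm\infty$.

### 2.1 Sparse Matrices and Essential Pairs

A pair $\{u,v\}$ is *proper* if $v\notin\{u,\bar u\}$.

**Definition 2.1 (Sparse DBM).** A *sparse DBM* $B$ consists of a vector $b:V\to\mathbb R\cup\{+\infty\}$ and a set of *stored* proper pairs, each with a value $B(u,v)<b(u)+b(v)$. We put $B(u,\bar u)=0$. Every other entry is $B(u,v)=b(u)+b(v)$.

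Rows are kept in balanced trees, so an access takes time $O(\log n)$. The vectors of $A$, $B$ and $B'$ are written $a$, $b$ and $b'$.

**Definition 2.2 (Essential pair).** Let $S$ be a non-empty set of environments. A proper pair $\{u,v\}$ is *essential* for $S$ if $\alpha_S(u,v)<\alpha_S(u)+\alpha_S(v)$. We write:

- $e(S)$ for the number of essential pairs, with $e(\emptyset)=0$;
- $d(S)$ for the maximum, over real $v$, of the number of $w\in I$ such that $\{w,v\}$ is essential, with $d(S)=0$ if no variable is real.

The *canonical DBM* of $S$ is $\alpha_S$, seen as a sparse DBM. It stores exactly the essential pairs.

Strengthening replaces $B(u,v)$ by $\min\{B(u,v),(B(u,u)+B(v,v))/2\}$. A matrix whose strengthening is $\alpha_S$ must therefore have a finite entry at each essential pair. In particular, the matrices of [8] have finite entries for at least $e(S)$ proper pairs. They can have many more.

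**Example 2.3.** Take real variables in $[0,1]$ with $x_i-p\le\frac12$ and $q-y_j\le\frac12$, for $1\le i,j\le k$. On assuming $p-q\le\frac12$, the operator of [8] writes the $k^2$ redundant bounds $x_i-y_j\le\frac32$. The result has only $2k+1$ essential pairs.

### 2.2 Semi-Closedness

**Definition 2.4 (Semi-closed DBM).** A sparse DBM $B$ is *semi-closed* if $S=\gamma(B)$ is non-empty and:

- (a) $b(v)=\alpha_S(v)$ and $B(z,v)=\alpha_S(z,v)$ for all $v\in V$ and $z\in I$;
- (b) $B(p,q)\le B(p,r)+B(\bar r,q)$ for all real $p,q,r$.

**Lemma 2.5.** *Canonical DBMs are semi-closed. If $B$ is semi-closed, then:*

1. *its stored pairs are essential for $\gamma(B)$;*
2. *$B(u,v)\le b(u)+b(v)$ and $b(u)\le B(u,v)+b(\bar v)$ for all $u,v$;*
3. *$B(u,v)\le B(u,r)+B(\bar r,v)$ for all $u,v$ and all real $r$.*

*Proof.* If $B=\alpha_T$, then $T\subseteq\gamma(B)$, so $B\le\alpha_{\gamma(B)}\le B$. This gives (a), and (b) holds because suprema are subadditive.

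Now let $B$ be semi-closed. Item 1 follows from $\alpha_{\gamma(B)}\le B$ and the exactness of $b$. The first inequality of item 2 needs checking only for $v=\bar u$, where it follows from $\gamma(B)\ne\emptyset$. In the second, the left side is exact and the right side is a valid bound on $\rho(u)$. The same argument proves item 3 if $u$ or $v$ is integer. Otherwise, item 3 is (b). ∎

**Example 2.6.** Let $z$ be integer and $x_i,y_j$ real, for $1\le i,j\le k$, with
$$x_i\le\tfrac14,\qquad y_j\le\tfrac14,\qquad x_i-z\le0,\qquad y_j+z\le1.$$
These constraints form a semi-closed DBM with $2k$ stored pairs. Closure, tightening and strengthening only yield $x_i+y_j\le\frac12$. The best bound is $\frac14$, since either $z\le0$ or $z\ge1$. The canonical DBM stores $k^2+2k$ pairs.

### 2.3 Literals and Staircases

A *literal* is a condition $\rho(u)\ge s$ with $s\in\mathbb R$, written $u\ge s$. Literals are *compatible in $S$* if some environment of $S$ satisfies them all.

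The first part of the next lemma is classical [10]. The second is the usual consequence of closure under a majority operation [3, 7].

**Lemma 2.7.** *Let $S$ be a non-empty octagon.*

1. *A linear form that is bounded above on $S$ attains its supremum.*
2. *Finitely many literals are compatible in $S$ if any two of them, distinct or not, are.*

*Proof.* (1) The real relaxation of $S$ is the sum of a polytope $Q$ and a cone. Since the constraints have integer coefficients, the cone has finitely many integer generators $r_j$. The form is non-positive on each $r_j$. Subtracting non-negative integer multiples of the $r_j$ brings any point of $S$ into the compact set $S\cap(Q+\sum_j[0,1]r_j)$, without decreasing the form.

(2) The pointwise median $\tau$ of three environments of $S$ is an environment. Two of the three are at least $\tau(u)$ at $u$, and two are at least $\tau(v)$ at $v$. One has both properties, so $\tau$ satisfies the constraint on $u+v$. Hence $\tau\in S$.

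Now use induction on the number of literals. Omit three different literals in turn and take the median of the three witnesses. Each literal holds in at least two witnesses, hence in their median. ∎

For an integer variable, best bounds suffice to decide compatibility. The truncation in the proof is a symmetric version of the translation property of discrete convex analysis [12].

**Lemma 2.8.** *Let $S$ be a non-empty octagon, $z\in I$, $k\in\mathbb Z$, $v\in V$ and $t\in\mathbb R$. The literals $z\ge k$ and $v\ge t$ are compatible in $S$ if and only if*
$$k\le\alpha_S(z),\qquad t\le\alpha_S(v),\qquad k+t\le\alpha_S(z,v).$$

*Proof.* Necessity is clear. For an integer $j\ge0$, let $T_j(\xi)=\max\{-j,\min\{j,\xi\}\}$. This function is odd, non-decreasing and 1-Lipschitz. Hence $T_j(\xi)+T_j(\xi')=T_j(\xi)-T_j(-\xi')$ lies between $0$ and $\xi+\xi'$. It also preserves integers. Thus, for $\rho,\sigma\in S$, the environment $\tau=\rho+T_j\circ(\sigma-\rho)$ belongs to $S$.

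By Lemma 2.7(1), choose $\rho\in S$ with $\rho(z)+\rho(v)\ge k+t$. Put $j=|\rho(z)-k|$.

- If $\rho(z)<k$, choose $\sigma\in S$ with $\sigma(z)\ge k$. Then $\tau(z)=k$ and $\tau(v)\ge\rho(v)-j\ge t$.
- Otherwise, choose $\sigma\in S$ with $\sigma(v)\ge t$. Then $\tau(z)\ge k$ and $\tau(v)\ge\min\{\sigma(v),\rho(v)+j\}\ge t$. ∎

Two real variables can also interact through rounding, as in Example 2.6. In a semi-closed DBM, one rounding accounts for all of this interaction.

**Definition 2.9 (Staircases).** Let $B$ be semi-closed. For real $v$, let $W(v)$ be the set of $w\in I$ such that $\{w,v\}$ is stored. For $v\in I$, let $W(v)=\{\bar v\}$. Given $F:V\to\mathbb R\cup\{+\infty\}$, define
$$\Psi_v[F](s)=\min\Big\{F(v)-s,\ \min_{w\in W(v)}\big(B(w,v)+\lfloor F(\bar w)-s\rfloor\big)\Big\}.$$
We write $\psi_{uv}=\Psi_v[B(u,\cdot)]$.

For $v\in I$ this is just $\lfloor F(v)-s\rfloor$. For real $v$ we have $|W(v)|\le d(\gamma(B))$.

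**Theorem 2.10.** *Let $B$ be semi-closed, $u,v\in V$, and let $s\le b(u)$ and $t\le b(v)$ be real numbers. The literals $u\ge s$ and $v\ge t$ are compatible in $S=\gamma(B)$ if and only if $t\le\psi_{uv}(s)$.*

*Proof.* Suppose $\rho\in S$ and $\rho(u)\ge s$. Then $\rho(v)\le B(u,v)-s$, and for $w\in I$,
$$\rho(v)\le B(w,v)+\rho(\bar w)\le B(w,v)+\lfloor B(u,\bar w)-s\rfloor.$$
This proves necessity.

Conversely, suppose $t\le\psi_{uv}(s)$. If $v\in I$, apply Lemma 2.8 to $v\ge\lceil t\rceil$ and $u\ge s$. So let $v$ be real, and choose $\rho\in S$ with $\rho(v)\ge t$.

We first fix the integer variables. For $w\in W(v)$, put $k_w=\lceil t-B(w,v)\rceil$. All the literals $\bar w\ge k_w$ hold in $\rho$. The hypothesis gives $k_w+s\le B(u,\bar w)$, so each of them is compatible with $u\ge s$ by Lemma 2.8. Lemma 2.7(2) yields $\sigma\in S$ with $\sigma(u)\ge s$ and
$$\sigma(w)\le B(w,v)-t\tag{1}$$
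for $w\in W(v)$. Inequality (1) also holds for the other $w\in I$, since then $B(w,v)=b(w)+b(v)$.

We next move the real variables. For $r\in V$, the interval
$$D_r=[\,t-B(\bar r,v),\ B(r,v)-t\,]$$
contains $\rho(r)$, and $D_{\bar r}=-D_r$. Let $\tau(r)$ be the point of $D_r$ nearest to $\sigma(r)$. By (1), $\tau$ agrees with $\sigma$ on $I$, so it is an environment.

A constraint on $r+r'$ can fail in $\tau$ only if one of the two values has increased, say $\tau(r)>\sigma(r)$. Then $r$ is real and $\tau(r)=t-B(\bar r,v)$. Lemma 2.5(3) gives
$$\tau(r)+\tau(r')\le B(r',v)-B(\bar r,v)\le B(r',r).$$
Hence $\tau\in S$. Finally, $\tau(v)\ge t-B(\bar v,v)=t$ and $\tau(u)\ge\min\{\sigma(u),B(u,v)-t\}\ge s$. ∎

**Lemma 2.11.** *A staircase $h=\Psi_v[F]$ is either identically $+\infty$ or finite everywhere. In the finite case:*

1. *$h$ is non-increasing and left-continuous, and $h(s+1)=h(s)-1$.*
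2. *On a unit interval, $h$ has $O(|W(v)|+1)$ affine pieces, of slope $0$ or $-1$.*
3. *These pieces can be tabulated in time $O((|W(v)|+1)\log n)$. The table evaluates $h$ anywhere in time $O(\log n)$.*

*Proof.* Each term of the minimum is identically infinite or satisfies item 1. On a half-open unit interval, a finite rounded term takes at most two values. Sort the jump points. Between consecutive jumps, the minimum of the rounded terms is a constant, given by a prefix minimum of the lower values and a suffix minimum of the upper values. The term $F(v)-s$ splits each piece at most once. To evaluate $h$, shift the argument by an integer and use binary search. ∎

## 3 Operations on Semi-Closed Matrices

This section proves the following theorem.

**Theorem 3.1.** *Let $I$ be arbitrary and let the operands be semi-closed DBMs. Let $N$ be $n$ plus the sum of $e(S)$ over the octagons represented by the operands and the result. Let $d$ be the largest $d(S)$ of an operand. The following operations can be performed deterministically.*

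| Operation | Result | Time |
|---|---|---|
| Bound on $u+v$ | exact supremum | $O((d+1)\log n)$ |
| Comparison | decides inclusion | $O((d+1)N\log n)$ |
| Tightening | canonical DBM | $O((d+1)N\log n)$ |
| Forgetting a real variable | exact | $O(N\log n)$ |
| Forgetting an integer variable | best abstraction | $O((d+1)N\log n)$ |
| Join | best abstraction | $O((d+1)N\log n)$ |
| Assuming $x+y_i\le c_i$, for distinct $y_1,\dots,y_\ell$ | exact, detects emptiness | $O(N\log n)$ |

*Every returned DBM $B$ is semi-closed and stores at most $e(\gamma(B))$ pairs. If $I=\emptyset$ or $I=V$, then $d=0$ and every returned DBM is canonical.*

We use one elementary procedure several times. Given two lists of $O(n)$ elements with keys in $[-\infty,+\infty]$, *threshold listing* enumerates the pairs whose first key exceeds the second. After both lists are sorted, it takes constant time per element and per reported pair.

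### 3.1 Comparison

An entry relating two real variables need not be a best bound, so we compute that bound when it is needed.

**Theorem 3.2.** *Let $B$ be semi-closed and $S=\gamma(B)$. Then*
$$\alpha_S(u,v)=\begin{cases}\displaystyle\sup_{b(u)-1\le s\le b(u)}\big(s+\min\{b(v),\psi_{uv}(s)\}\big)&\text{if }b(u)<+\infty,\\[2ex]\displaystyle\sup_{0\le s\le1}\big(s+\psi_{uv}(s)\big)&\text{otherwise.}\end{cases}$$
*This value can be computed in time $O((d(S)+1)\log n)$.*

*Proof.* By Theorem 2.10, $\alpha_S(u,v)$ is the supremum of $\min\{s+b(v),\,s+\psi_{uv}(s)\}$ over $s\le b(u)$. The first term is non-decreasing and the second has period 1. If $b(u)$ is finite, the last period therefore suffices. Otherwise, integer shifts make the first term arbitrarily large. In both cases, a scan of the table of $\psi_{uv}$ gives the value. ∎

The inclusion $\gamma(A)\subseteq\gamma(B)$ holds exactly when $a\le b$ and $\alpha_{\gamma(A)}(u,v)\le B(u,v)$ for each pair stored in $B$. One query per stored pair gives the announced cost of comparison.

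If $I=\emptyset$, then $\psi_{uv}(s)=B(u,v)-s$, and the theorem gives $\alpha_S=B$. If $I=V$, this equality is condition (a). In both cases, semi-closed DBMs are thus canonical.

### 3.2 Tightening

To obtain the canonical DBM in the mixed case, we must find the essential pairs that are not stored. By (a), they consist of two real variables. For real $q$ and $w\in W(q)$, put
$$\kappa(w,q)=\lfloor B(w,q)-b(q)\rfloor\in\mathbb Z\cup\{-\infty\}.$$

**Theorem 3.3.** *Let $B$ be semi-closed and $S=\gamma(B)$. A proper pair $\{p,q\}$ of real variables that is not stored is essential if and only if some $w$ satisfies*
$$w\in W(q),\qquad\bar w\in W(p),\qquad\kappa(w,q)+\kappa(\bar w,p)<0.\tag{2}$$
*The canonical DBM of $S$ can be computed in time $O((d(S)+1)(n+e(S))\log n)$.*

*Proof.* Suppose first that $b(p)$ and $b(q)$ are finite. By Lemma 2.7(1), the pair is essential exactly when $p\ge b(p)$ and $q\ge b(q)$ are incompatible, that is, when $\psi_{pq}(b(p))<b(q)$. We examine the terms of $\psi_{pq}(b(p))$.

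- The linear term equals $b(q)$, because the pair is not stored.
- If $w\in W(q)$ and $\bar w\notin W(p)$, the term of $w$ is $B(w,q)+b(\bar w)$. This is at least $b(q)$ by Lemma 2.5(2).
- If $w\in W(q)$ and $\bar w\in W(p)$, the term is $B(w,q)+\kappa(\bar w,p)$. It is below $b(q)$ exactly when (2) holds.

Otherwise, by symmetry, suppose $b(p)=+\infty$. By Theorem 3.2, the pair is essential exactly when $\psi_{pq}$ is finite. Here $B(p,q)=+\infty$, and $B(p,\bar w)$ is finite exactly when $\bar w\in W(p)$. In that case $\kappa(\bar w,p)=-\infty$, so we obtain (2) again.

For each $w\in I$, threshold listing on the stored real entries of rows $w$ and $\bar w$ enumerates the solutions of (2). Each reported pair is essential or is one of the $O(n)$ improper pairs, and it is reported at most $2d(S)$ times. We add the stored pairs, discard duplicates and improper pairs, and apply Theorem 3.2 to the $e(S)$ pairs that remain. ∎

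### 3.3 Forgetting Variables

Let $\mathcal F^x(S)$ be the set of environments that agree with some member of $S$ outside $\{x,\bar x\}$.

**Definition 3.4 (Deletion).** The sparse DBM $B\setminus x$ is obtained from $B$ by setting $b(x)=b(\bar x)=+\infty$ and removing the stored pairs that contain $x$ or $\bar x$.

**Theorem 3.5.** *Let $B$ be semi-closed and $S=\gamma(B)$.*

1. *If $x$ is real, then $B\setminus x$ is semi-closed and $\gamma(B\setminus x)=\mathcal F^x(S)$.*
2. *For every $x$, the canonical DBM of $\mathcal F^x(S)$ is $\alpha_S\setminus x$.*

*Proof.* Forgetting preserves the suprema that do not involve $x$ or $\bar x$. It makes the others infinite, except that of $x+\bar x$. This proves (2).

For (1), clearly $\mathcal F^x(S)\subseteq\gamma(B\setminus x)$. Conversely, let $\rho\in\gamma(B\setminus x)$. We need a real value $\xi$ for $x$ such that, for all $u,v\notin\{x,\bar x\}$,
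$$\xi\le b(x),\qquad \xi\le B(x,u)-\rho(u),\qquad-\xi\le b(\bar x),\qquad-\xi\le B(\bar x,v)-\rho(v).$$
By Lemma 2.5(2,3), any of these bounds on $\xi$ and any of these bounds on $-\xi$ have a non-negative sum. Hence $\xi$ exists.

Condition (a) now follows from the first paragraph. An instance of (b) is inherited from $B$ unless it involves $x$ or $\bar x$. In that case it is an equality or has an infinite right side. ∎

To forget an integer variable, we therefore tighten and then delete. We obtain the best abstraction of $\mathcal F^x(S)$, which need not itself be an octagon.

### 3.4 Join

We first tighten both operands. The pairs created by the join are then found by comparing interval bounds, as in [8, §3.3].

**Theorem 3.6.** *Let $A$ and $B$ be canonical, and $U=\gamma(A)\cup\gamma(B)$. Then $\alpha_U$ is the entrywise maximum of $A$ and $B$. A proper pair $\{u,v\}$ stored in neither operand is essential for $U$ if and only if $a(u),a(v),b(u),b(v)$ are finite and $a(u)-b(u)$ and $a(v)-b(v)$ have strictly opposite signs.*

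*Proof.* A supremum over a union is the maximum of the two suprema. A pair stored in neither operand is thus essential exactly when
$$\max\{a(u)+a(v),\,b(u)+b(v)\}<\max\{a(u),b(u)\}+\max\{a(v),b(v)\}.$$
This requires all four bounds to be finite. It then says that no operand attains both maxima on the right. ∎

We examine the stored pairs of both operands. We also enumerate the product of the two lists $\{u\mid a(u)<b(u)<+\infty\}$ and $\{v\mid b(v)<a(v)<+\infty\}$. Each pair of this product is stored in an operand, essential for $U$, or improper. The work after tightening is therefore $O(N\log n)$.

### 3.5 Assuming Constraints

Let $B$ be semi-closed with $m$ stored pairs, and let $S=\gamma(B)$. Fix $x\in V$, distinct $y_1,\dots,y_\ell\in V$ with $\ell\ge1$, and real numbers $c_1,\dots,c_\ell$. We want to represent
$$S'=\{\rho\in S\mid\forall i,\ \rho(x)+\rho(y_i)\le c_i\}.$$
Taking $y_i=x$ expresses an interval constraint.

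With rounding, a bound can improve each time it is propagated through a new constraint. To avoid iterating, we replace the new constraints by literals that depend on a parameter $\theta\in\mathbb R$:
$$S_\theta=\{\rho\in S\mid\rho(\bar x)\ge-\theta\ \text{ and }\ \forall i,\ \rho(\bar y_i)\ge\theta-c_i\}.$$
Then $S'=\bigcup_\theta S_\theta$. Put
$$f(v)=B(\bar x,v),\qquad g(v)=\min_i\big(c_i+B(\bar y_i,v)\big),$$
$$L_v(\theta)=\Psi_v[f](-\theta),\qquad H_v(\theta)=\Psi_v[g](\theta).$$
We have $L_v(\theta)=\psi_{\bar xv}(-\theta)$ and, since rounding commutes with minima, $H_v(\theta)=\min_i\psi_{\bar y_iv}(\theta-c_i)$. The function $L_v$ is non-decreasing and $H_v$ is non-increasing. Finally, define
$$\Pi=\{\theta\mid-\theta\le H_{\bar x}(\theta)\},$$
$$K=\{\theta\mid-\theta\le b(\bar x)\ \text{ and }\ \forall i,\ \theta-c_i\le\min\{b(\bar y_i),H_{\bar y_i}(\theta)\}\},$$
and $\Theta=\Pi\cap K$. By Lemma 2.11, staircases are upper semicontinuous. Hence $K$ is a closed interval, possibly empty or unbounded, and $\Pi$ is a closed set invariant under integer shifts.

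**Lemma 3.7.** *The set $S_\theta$ is non-empty if and only if $\theta\in\Theta$. For such $\theta$, the literal $v\ge t$ holds somewhere in $S_\theta$ if and only if $t\le\min\{b(v),L_v(\theta),H_v(\theta)\}$.*

*Proof.* By Lemma 2.7(2), it suffices to test each literal alone and then all pairs, using Theorem 2.10. The set $\Pi$ tests the pairs $(\bar x,\bar y_i)$. The set $K$ tests the individual literals and the pairs $(\bar y_j,\bar y_i)$. A further literal $v\ge t$ is tested alone by $b(v)$, against $\bar x$ by $L_v$, and against the $\bar y_i$ by $H_v$. ∎

**Definition 3.8 (Assuming constraints).** If $\Theta=\emptyset$, the result is $\bot$. Otherwise, for $z\in I$, let
$$\lambda_z=\inf\{\theta\in\Pi\mid\theta\ge-f(z)\},\qquad\mu_z=\sup\{\theta\in\Pi\mid\theta\le g(z)\}.$$
With the convention $H_v(-\infty)=L_v(+\infty)=+\infty$, the result $B'$ is given, for $v\in V$, $z\in I$ and real $p,q$, by
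$$b'(v)=\min\Big\{b(v),\ \sup_{\theta\in\Theta}\min\{L_v(\theta),H_v(\theta)\}\Big\},\tag{3}$$
$$B'(z,v)=\min\{b'(z)+b'(v),\ B(z,v),\ H_v(\lambda_z),\ L_v(\mu_z)\},\tag{4}$$
$$B'(p,q)=\min\{b'(p)+b'(q),\ B(p,q),\ f(p)+g(q),\ g(p)+f(q)\}.\tag{5}$$

**Theorem 3.9.** *The result is $\bot$ exactly when $S'=\emptyset$. Otherwise, (3)–(5) define a semi-closed DBM with $\gamma(B')=S'$.*

*Proof.* Lemma 3.7 gives the first claim. When $S'\ne\emptyset$, it also gives $b'(v)=\alpha_{S'}(v)$.

*The entries (4) are exact.* Fix an integer $k\le b'(z)$ and a real number $t\le b'(v)$. Let
$$J_v=\{\theta\in\Pi\mid t\le L_v(\theta),\ t\le H_v(\theta)\},$$
and define $J_z$ in the same way from $z$ and $k$. We have $L_z(\theta)=\lfloor f(z)+\theta\rfloor$ and $H_z(\theta)=\lfloor g(z)-\theta\rfloor$. As $\Pi$ is invariant under integer shifts,
$$J_z=\Pi\cap[\lambda_z+k,\ \mu_z-k],$$
and the finite endpoints of this interval belong to $\Pi$.

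By Lemmas 2.7(2) and 3.7, the literals $z\ge k$ and $v\ge t$ are compatible in $S'$ exactly when they are compatible in $S$ and $\Theta\cap J_z\cap J_v\ne\emptyset$. By Lemma 2.8, the first condition is $k+t\le B(z,v)$.

For the second, note that $\Theta$, $J_z$ and $J_v$ are intervals of the ordered set $\Pi$. Each of the two literals holds somewhere in $S'$, so $\Theta$ meets both $J_z$ and $J_v$. Three pairwise intersecting intervals have a common point. The second condition therefore reduces to $J_z\cap J_v\ne\emptyset$. We claim that this is equivalent to
$$t\le H_v(\lambda_z+k)\quad\text{and}\quad t\le L_v(\mu_z-k).\tag{6}$$
Necessity follows from monotonicity. Conversely, assume (6) and pick $\theta\in J_v$. If $\theta<\lambda_z+k$, then $L_v(\lambda_z+k)\ge L_v(\theta)\ge t$. So $\lambda_z+k$, the least point of $J_z$, belongs to $J_v$. The case $\theta>\mu_z-k$ is symmetric, and otherwise $\theta\in J_z$.

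Since $k$ is an integer, (6) says that $k+t\le\min\{H_v(\lambda_z),L_v(\mu_z)\}$. The two literals are thus compatible in $S'$ exactly when $k+t$ is at most each of the last three terms of (4). Taking the supremum of $k+t$ gives $\alpha_{S'}(z,v)=B'(z,v)$.

*The concretization is $S'$.* Write $F_{-1}=f$, $F_0=b'$ and $F_1=g$. For $\varepsilon\in\{-1,0,1\}$ and $\rho\in S'$,
$$\rho(u)+\varepsilon\rho(x)\le F_\varepsilon(u).\tag{7}$$
The terms of (5) are $B(p,q)$ and the three sums $F_\varepsilon(p)+F_{-\varepsilon}(q)$, so they are all valid bounds on $S'$. In particular, $B'(p,p)=2b'(p)$ and $B'(p,\bar p)=0$. Together with the exactness of (4), this shows that $B'$ is a sparse DBM and $S'\subseteq\gamma(B')$.

For the reverse inclusion, we have $B'\le B$. Moreover $B'(x,y_i)\le c_i$. This follows from exactness if $x$ or $y_i$ is integer, and from $f(x)+g(y_i)\le c_i$ otherwise.

*Condition (b) holds.* Let $p,q,r$ be real. We show that any term of $B'(p,r)$ plus any term of $B'(\bar r,q)$ is at least $B'(p,q)$.

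If both terms are entries of $B$, use (b) for $B$. If exactly one is, say the first, use
$$F_\varepsilon(p)\le B(p,r)+F_\varepsilon(\bar r).$$
This holds by Lemma 2.5(3) for $\varepsilon=\pm1$, and by the exactness of $b'$ for $\varepsilon=0$.

In the remaining case, the sum has the form
$$F_\varepsilon(p)+\Delta+F_\delta(q),\qquad\text{where }\Delta=F_{-\varepsilon}(r)+F_{-\delta}(\bar r).$$
By (7), $\Delta\ge-(\varepsilon+\delta)\rho(x)$ for every $\rho\in S'$. If $\varepsilon+\delta=0$, the sum is at least $F_\varepsilon(p)+F_{-\varepsilon}(q)$.

Otherwise, $\varepsilon/(\varepsilon+\delta)$ and $\delta/(\varepsilon+\delta)$ are non-negative and add up to 1. Averaging with these weights gives $\Delta\ge-\varepsilon\rho(x)-\delta\sigma(x)$ for all $\rho,\sigma\in S'$. By (7), the sum is at least $\rho(p)+\sigma(q)$. Taking both suprema shows that it is at least $b'(p)+b'(q)$. ∎

**Theorem 3.10.** *The result of Definition 3.8 can be computed in time $O((n+m+m')\log n)$, where $m'$ is the number of pairs it stores.*

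*Proof.* *Tables.* The vector $f$ is a row of $B$. To compute $g$, initialize $g(v)=b(v)+\min_i(c_i+b(\bar y_i))$. Then lower it using the stored entries of the rows $\bar y_i$ and the entries $B(\bar y_i,y_i)=0$. This is correct by Lemma 2.5(2). Since $\sum_v|W(v)|\le m+2n$, all the $L_v$ and $H_v$ can be tabulated in time $O((n+m)\log n)$.

We shall need the points where $H_v$, $L_v$, $\theta\mapsto H_v(\theta)-\theta$ or $L_v-H_v$ crosses a given level, in cases where the staircases involved are finite. Each of these functions is monotone and changes by a fixed amount, $\pm1$ or $\pm2$, per period. One evaluation therefore locates a unit interval containing the crossing, and a scan of $O(|W(v)|+1)$ pieces finds it.

This gives the endpoints of $K$. The table of $H_{\bar x}$ gives one period of $\Pi$ as a sorted list of intervals. We can then find, in time $O(\log n)$, the nearest point of $\Pi$ or of $\Theta$ on either side of a given number. This decides whether $\Theta$ is empty and yields all the $\lambda_z$ and $\mu_z$.

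*Interval bounds.* Let $G=\min\{L_v,H_v\}$. Suppose both staircases are finite, and compute $\theta^*=\sup\{\theta\mid L_v(\theta)\le H_v(\theta)\}$. For $\theta<\theta'<\theta^*$ we have
$$G(\theta)=L_v(\theta)\le L_v(\theta')\le H_v(\theta').$$
By the left-continuity of $H_v$ and the monotonicity of $L_v$, it follows that $G(\theta)\le G(\theta^*)$. Thus $G$ is non-decreasing on $(-\infty,\theta^*]$. Symmetrically, the right-continuity of $L_v$ shows that $G$ is non-increasing on $[\theta^*,+\infty)$. The supremum in (3) is therefore attained at $\max(\Theta\cap(-\infty,\theta^*])$ or at $\min(\Theta\cap[\theta^*,+\infty))$.

If only one staircase is finite, $G$ is monotone and unbounded. Its supremum is attained at the appropriate end of $\Theta$, or is $+\infty$ if $\Theta$ is unbounded on that side. If neither is finite, the supremum is $+\infty$. Hence $b'$ is obtained in time $O((n+m)\log n)$.

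*Stored pairs.* A proper pair must be stored exactly when one of the last three terms of (4) or (5) is below the first. If this term is the entry of $B$, the pair is already stored in $B$, because $b'\le b$. We test those $m$ pairs directly.

Any other term must be finite to qualify. We therefore keep only the indices for which the relevant $f(p)$, $g(q)$, $\lambda_z$, $\mu_z$, $H_v$ or $L_v$ is finite. For these,
$$\begin{aligned}
f(p)+g(q)<b'(p)+b'(q)&\iff b'(p)-f(p)>g(q)-b'(q),\\
H_v(\lambda_z)<b'(z)+b'(v)&\iff\lambda_z+b'(z)>\sup\{\theta\in\mathbb R\mid H_v(\theta)\ge b'(v)\},\\
L_v(\mu_z)<b'(z)+b'(v)&\iff\mu_z-b'(z)<\inf\{\theta\in\mathbb R\mid L_v(\theta)\ge b'(v)\}.
\end{aligned}$$
When the values of $b'$ are finite, the last two equivalences hold because $b'(z)$ is an integer and the displayed sets are closed half-lines. When one of them is infinite, both sides are true, with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$.

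Each right side compares a key of one index with a key of the other. Three threshold listings thus produce all the remaining pairs to be stored, each a bounded number of times, together with $O(n)$ improper pairs. Each value (4) or (5) then takes time $O(\log n)$. ∎

By Lemma 2.5(1), $m\le e(S)$ and $m'\le e(S')$. This completes the proof of Theorem 3.1.

**Corollary 3.11.** *For any DBM over mixed variables, one can decide emptiness and compute the best abstraction in time $O(n^3\log n)$. The time is $O(n(n+E)\log n)$, plus the time to read the input, if the octagons obtained by imposing its rows one after another each have at most $E$ essential pairs.*

*Proof.* Start from the unconstrained DBM, which is canonical. Assume each of the $2n$ rows in one operation, and tighten the result, using $d\le2n$. ∎

### 3.6 The Cost of Mixed Comparison

Unlike assuming, comparison carries a factor $d+1$. We show what lowering its exponent would entail. In the *three-way orthogonal vectors* problem, one is given three lists of $M\ge2$ vectors in $\{0,1\}^D$. The question is whether some triple, with one vector from each list, has coordinatewise product zero.

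**Theorem 3.12.** *Suppose that, for some $0<\varepsilon<1$, semi-closed DBMs can be compared in time $O((d+1)^{1-\varepsilon}N\log n)$. Then three-way orthogonal vectors can be solved in time $O((MD)^{3-\varepsilon}\log(MD))$.*

*Proof.* Let $\mathbf a$ and $\mathbf b$ range over the first two lists, and let $\mathbf c^0,\dots,\mathbf c^{M-1}$ be the third. Take real variables $x_{\mathbf a},y_{\mathbf b},p_i,q_i$, and an integer variable $z_{ji}$ whenever $\mathbf c^j_i=1$. Let $S$ be defined by $x_{\mathbf a}\le p_i$ if $\mathbf a_i=1$, by $q_i\le y_{\mathbf b}$ if $\mathbf b_i=1$, and by
$$p_i-1-\frac{j-1}M\le z_{ji}\le q_i-\frac{j+1}M.\tag{8}$$
Let $T$ be defined by $x_{\mathbf a}-y_{\mathbf b}\le-1/M$ for all $\mathbf a,\mathbf b$.

Suppose no triple is orthogonal. Take a point of $S$ and any $\mathbf a,\mathbf b$. Choose integers $k$ and $0\le j<M$ with $k+j/M\le y_{\mathbf b}<k+(j+1)/M$, and then $i$ with $\mathbf a_i=\mathbf b_i=\mathbf c^j_i=1$. By (8), $z_{ji}\le k-1$, so
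$$x_{\mathbf a}\le k+(j-1)/M\le y_{\mathbf b}-1/M.$$
Hence $S\subseteq T$.

Suppose instead that $(\mathbf a,\mathbf b,\mathbf c^h)$ is orthogonal, and put $t=h/M$. Set $x_{\mathbf a}=y_{\mathbf b}=t$, the other $x$'s to $t-1$, and the other $y$'s to $t+1$. Set $p_i=t-1+\mathbf a_i$ and $q_i=t+1-\mathbf b_i$. If $\mathbf a_i\mathbf b_i=0$, the interval in (8) has length at least 1. Otherwise $j\ne h$, and the interval contains $0$ if $j<h$ and $-1$ if $j>h$. We obtain a point of $S\setminus T$.

It remains to represent the two sets. View each constraint on $u-v$ as an arc $u\to v$. Shifting all variables by an integer shows that all interval bounds and all bounds on $\pm(u+v)$ are infinite. If there is no path from $u$ to $v$, raising everything reachable from $u$ shows that $u-v$ is unbounded.

For $S$, add the copies of (8) with $p_i$ replaced by $x_{\mathbf a}$ when $\mathbf a_i=1$, and with $q_i$ replaced by $y_{\mathbf b}$ when $\mathbf b_i=1$. All paths with an integer endpoint are now recorded. These bounds are attained. For those on the left of (8), set $z_{ji}=0$, all $x$'s and $p$'s to $1+(j-1)/M$, the other $z$'s to $2$, and all $q$'s and $y$'s to $3$. The right side is similar. So (a) holds, and (b) holds because no two arcs between real variables are consecutive. The constraints of $T$ are semi-closed for the same reasons.

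Both DBMs have $O(M^2D)$ stored pairs, with $n,d=O(MD)$ and $N=O((MD)^2)$. One comparison gives the claimed time. ∎

We state this only as a reduction, and claim no lower bound. Several hypotheses of fine-grained complexity have recently been refuted [1].

## 4 Conclusion

We have extended the precision guarantees of Jourdan's sparse operations to arbitrary mixtures of integer and real variables. The size of the matrices and the cost of the operations are bounded in terms of the represented sets, whatever sequence of operations produced them. When all variables have one type, the matrices are canonical, and each operation is within a logarithmic factor of the time needed to read its operands and write its result.

We have not treated widening or strict inequalities, and the algorithms have not been implemented. Apart from single bound queries, our costs include a pass over the operands, which an implementation that shares unchanged rows can sometimes avoid. Combining such sharing with the sparsity guarantee proved here is a natural next step.
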